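\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The maxima of the likelihood for triplets under Jukes--Cantor and MC, for arbitrary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the likelihood of a rooted tree with three leaves under the Jukes--Cantor model (JC69) and a molecular clock (MC), and more generally under the symmetric model with $q\ge4$ states. Chor, Hendy and Snir asked whether its maximum is unique, and Alonso and \'Alvarez gave a positive answer for data in a certain polytope. We settle the question for all data. There is never more than one local maximum with positive and finite edge lengths, and it depends analytically on the data. If degenerate trees are counted, there are at most two local maxima, and two global maxima do occur for JC69. We describe explicitly the largest open set of data for which there is a single local maximum and its tree is not degenerate. The method also gives sufficient conditions for uniqueness with unequal base frequencies, and for forks with four leaves. The proofs need no computer algebra.
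\end{abstract}

\section{Triplets under the Jukes--Cantor model and molecular clock, and the question of Chor--Hendy--Snir}

To reconstruct a phylogeny by maximum likelihood (ML), one looks for the tree that gives the highest probability to the observed sequences. The search is usually done by hill climbing, so it matters how many local maxima there are.

The data are three aligned sequences, whose columns (the \emph{sites}) are taken to be independent and identically distributed. Let $f_0$ be the fraction of sites where the three characters agree, and $f_4$ the fraction where they are all different. For $i=1,2,3$, let $f_i$ be the fraction where sequence $i$ differs from the other two and these two agree.

The model has $q$ states and a distribution $\pi$ at the root. An edge of length $t_e$, in suitable units, carries the transition matrix $x_eI+(1-x_e)\Pi$, where $x_e=\exp(-t_e)$ and every row of $\Pi$ equals $\pi$. Until Section~\ref{sec:ext}, $\pi$ is uniform and $q\ge4$. The model JC69 is the case $q=4$. We put
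\[
k=q-1,\qquad j=(q-2)/2,\qquad\text{so that } k=2j+1 \text{ and } j\ge1 .
\]
Consider the rooted tree $((1,2),3)$. By reversibility the two edges at the root can be merged, which leaves a tripod with variables $x_1,x_2,x_3$. The molecular clock says that $x_1=x_2\ge x_3$.

For a state $\chi$, let $e_\chi(\omega)=\delta_{\chi\omega}/\pi_\chi-1$. The pattern $(\chi_1,\chi_2,\chi_3)$ has probability $\mathbb E_\pi\prod_i\pi_{\chi_i}(1+x_ie_{\chi_i})$, which is expanded with the rules
\begin{equation}\label{eq:rules}
\mathbb E_\pi e_\chi=0,\qquad e_\chi^2=k+2je_\chi,\qquad e_\chi e_{\chi'}=-1-e_\chi-e_{\chi'}\quad(\chi\ne\chi').
\end{equation}
Write $x=x_2$, $u=x^2$, $v=x_2x_3$ and $w=xv$. A pattern counted by $f_0$, $f_{12}:=f_1+f_2$, $f_3$ or $f_4$ has probability $q^{-3}$ times the corresponding polynomial
\begin{equation}\label{eq:a}
\begin{aligned}
\sa_0&=1+ku+2kv+2jkw,&\qquad \sa_{12}&=1-u+2jv-2jw,\\
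\sa_3&=1+ku-2v-2jw,& \sa_4&=1-u-2v+2w.
\end{aligned}
\end{equation}
Thus we have to maximize
\[
h_f=f_0\ln\sa_0+f_{12}\ln\sa_{12}+f_3\ln\sa_3+f_4\ln\sa_4
\quad\text{on}\quad \cA=\{0\le x_3\le x_2\le1\}.
\]

For two states this problem was solved by Yang \cite{Y}. Two-state trees with four leaves and a clock are treated in \cite{CKS}, and those with three leaves and no clock in \cite{HRR}. With four leaves and no clock, multiple maxima are known to exist \cite{S,CHHP}. For $q=4$, Chor, Hendy and Snir \cite{CHS} reduced the critical equations of $h_f$ to a polynomial of degree $11$ (see also \cite[Example 17]{HKS}). They asked whether the solution is unique, and suggested that only one root corresponds to a realistic tree.

The closest result to ours is due to Alonso and \'Alvarez \cite[Theorem 2.4]{AA}. For $q=4$ they obtain uniqueness and analytic dependence when
\begin{equation}\label{eq:AA}
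f_0\ge f_3\ge f_{12}\ge f_4,\qquad f_3\ge f_{12}+\tfrac23f_4 .
\end{equation}
(They normalize $f$ differently, which changes neither the maxima nor these inequalities.) Their proof combines the Poincar\'e--Hopf theorem with sign determinations in Maple.

In this paper we remove the inequalities \eqref{eq:AA}. Theorem~\ref{main} shows that for any data there is at most one local maximum in the interior of $\cA$, and that there are at most two in $\cA$. It identifies the largest open set of data for which the local maximum is unique and interior, and it shows that unrestricted uniqueness is false. Corollary~\ref{cor} compares the three topologies, and Section~\ref{sec:ext} treats two larger models.

\medskip
\noindent\textbf{Remark.} As in \cite{AA}, the \emph{parameters} are the frequencies $f=(f_0,f_{12},f_3,f_4)$. They are nonnegative and have sum $1$. Sequences $1$ and $2$ agree on the fraction
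\[
m=f_0+f_3
\]
of the sites. We always assume $m<1$, since for two identical sequences $x_2=1$ is optimal and a strictly concave problem in $x_3$ remains. Open sets of parameters are understood relative to this parameter set. The likelihood vanishes on the side $x_2=1$, which we discard. The other points of $\cA$ are of three \emph{kinds}:
\begin{itemize}
\item \emph{resolved}, if $0<x_3<x_2$ (all edges are positive and finite);
\item \emph{stars}, if $0<x_3=x_2$ (the inner edge has length zero);
\item \emph{saturated}, if $x_3=0$ (the root is infinitely old).
\end{itemize}
Local maxima are taken relative to $\cA$ and are not assumed to be strict.

\section{Number of maxima and analytic dependence on the parameters}

Our question is the following: \emph{how many local maxima can $h_f$ have, and for which $f$ is there a single one, given by a resolved tree?} Like \cite{AA}, we look first at the boundary and then at the critical points. Instead of eliminating variables, we choose coordinates in which $h_f$ almost separates. Put
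\[
z=\frac{2v}{1+x},\qquad R(x)=\frac{(1+x)(1+jx)}{1+kx^2},\qquad s=R(x)z .
\]
Then
\begin{equation}\label{eq:fact}
\begin{aligned}
\sa_0&=(1+ku)(1+ks),&\qquad \sa_{12}&=(1-u)(1+jz),\\
\sa_3&=(1+ku)(1-s),& \sa_4&=(1-u)(1-z).
\end{aligned}
\end{equation}
Hence $h_f=F(x)+G(s)+H(z)$, with
\begin{align*}
F(x)&=m\ln(1+kx^2)+(1-m)\ln(1-x^2),\\
G(s)&=f_0\ln(1+ks)+f_3\ln(1-s),\\
H(z)&=f_{12}\ln(1+jz)+f_4\ln(1-z).
\end{align*}
In particular $\partial_z^2h_f<0$. The condition $x_3\le x_2$ becomes $z\le\bar z$, or equivalently $s\le\bar s$, where
\begin{equation}\label{eq:bar}
\bar z=\frac{2x^2}{1+x},\qquad
\bar s=\frac{2x^2(1+jx)}{1+kx^2}\le x,\qquad
1-\bar s=\frac{(1-x)(1+x+2jx^2)}{1+kx^2}.
\end{equation}
Since $\bar z$ is increasing, we stay in $\cA$ if we increase $x$ with $z$ fixed.

Let $x_*=1/(1+\sqrt q)\le1/3$, and note that $kx_*^2<1$. We have
\begin{equation}\label{eq:p}
R'=\frac{q\,p}{2(1+kx^2)^2},\qquad p=1-2x-kx^2=(x_*-x)(kx+1/x_*).
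\end{equation}
Differentiation with $z$ fixed gives
\begin{equation}\label{eq:dx}
\partial_xh_f=\frac{2kx}{(1+kx^2)(1-x^2)}\,\bigl(\hat u-x^2+\lambda c\bigr),
\end{equation}
where
\[
\hat u=\frac{qm-1}{k},\qquad \lambda=sG'(s),\qquad c(x)=\frac{q}{4k}\,\frac{(1-x)\,p}{x(1+jx)} .
\]
The only local maximum of $F$ on $[0,1)$ is $\xi=\sqrt{\max(\hat u,0)}$. We set
\[
\Delta=\partial_zh_f(\xi,0)=R(\xi)(kf_0-f_3)+jf_{12}-f_4 .
\]

\subsection{The boundary of the triangle and the region of the parameters}

In the coordinates $(u,v)$, the vector field $X=2\partial_u-\partial_v$ points inward along the side of the stars, $u=v$. As $Xw=x_3-x_2$, formulas \eqref{eq:a} and \eqref{eq:fact} give
\begin{equation}\label{eq:X}
Xh_f=q\Bigl(\frac{2f_3}{\sa_3}-\frac{f_{12}}{\sa_{12}}\Bigr)
-2(x_2-x_3)\Bigl(\frac{jG'(s)}{1+ku}-\frac{H'(z)}{1-u}\Bigr).
\end{equation}
This expression is continuous at the origin too. Since $\sa_3-\sa_{12}=q(u-v)$, on the side $u=v$ it equals $q(2f_3-f_{12})/\sa_3$.

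\begin{lemma}\label{boundary}
\begin{enumerate}
\item[(i)] The only saturated point that can be a local maximum is $(\xi,0)$. When $\hat u>0$, it is one if $\Delta<0$ and it is not one if $\Delta>0$. When $\hat u<0$, it is one if $3k\hat u<q(2f_3-f_{12})$.
\item[(ii)] If $2f_3>f_{12}$, no star is a local maximum. If $2f_3<f_{12}$, any point that maximizes $h_f$ on the side $u=v$ is a local maximum on $\cA$.
\item[(iii)] If $2f_3\le f_{12}$, then $\lambda<0$ at every resolved critical point.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first two assertions follow from $h_f(x,0)=F(x)$ and the definition of $\Delta$. The third follows from the expansion at the origin
\[
h_f=k\hat u\,(u-v)+\bigl(3k\hat u-q(2f_3-f_{12})\bigr)v+O(u^{3/2}),\qquad 0\le v\le u .
\]

(ii) In the first case $Xh_f>0$ at every star. In the second, $Xh_f<0$ near each point of the side, and every nearby point of $\cA$ is reached from the side by a short segment in the direction $X$.

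(iii) At a critical point $H'=-RG'$. If $\lambda\ge0$, then $G'\ge0\ge H'$, and \eqref{eq:X} gives $2f_3/\sa_3\ge f_{12}/\sa_{12}$. Since $\sa_3>\sa_{12}$, this forces $f_3=f_{12}=0$. Then \eqref{eq:X} gives $H'=0$, whereas $H'=-f_4/(1-z)<0$.
\end{proof}

The lemma tells us which inequalities exclude maxima on the boundary.

\begin{definition}\label{region}
The \emph{regular region} of the parameters is
\[
\cR=\{f:\ m>1/q,\quad 2f_3>f_{12},\quad \Delta>0\}.
\]
\end{definition}

For $q=4$ the inequalities $f_0\ge f_3\ge f_{12}\ge f_4$ already imply $f\in\cR$. Indeed, $m<1$ gives $f_{12}>0$, and so $m\ge1/2$, $2f_3>f_{12}$ and $3f_0>f_3$.

\subsection{Study of the critical points of $h_f$ for arbitrary parameters}

\begin{theorem}\label{main}
Let $q\ge4$ and let $f$ be any vector of parameters.
\begin{enumerate}
\item[(1)] The function $h_f$ has at most two resolved critical points and at most one resolved local maximum. The Hessian at this maximum is negative definite, so the maximum persists and varies analytically when $f$ is perturbed.
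\item[(2)] There is at most one local maximum of each kind, and there are at most two in all.
\item[(3)] If $f\in\cR$, there is exactly one local maximum. It is resolved, it is the only resolved critical point, and it is analytic in $f\in\cR$. Conversely, $\cR$ contains every open set of parameters on which the local maximum is unique and resolved.
\item[(4)] If $m\ge2/(q+\sqrt q)$, which is $m\ge1/3$ for JC69, there is exactly one local maximum.
\item[(5)] For $q=4$, local maxima of any two different kinds coexist on a nonempty open set of parameters. For some $f$, a star and a resolved tree are both global maxima.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} \textsc{First step: concavity for $x\ge x_*$.} We state the basic inequality in a form that also serves in Section~\ref{sec:ext}.

\begin{lemma}\label{second}
Let $B,N$ be positive smooth functions of one or several variables $u$. Let $b\in\mathbb R$, and suppose that $A=B+bNz=B(1+\eta)$ is positive. Along any straight line in the $(u,z)$-space,
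\[
(1+\eta)(\ln A)''\le(\ln B)''+\eta\,(\ln N)''+\bigl((\ln N)'-(\ln B)'\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $r=\ln(N/B)$, so that $\eta=be^rz$. Since $z''=0$, we have $\eta''=(r''-r'^2)\eta+2r'\eta'$. Therefore
\[
\bigl(\ln(1+\eta)\bigr)''=\frac{\eta r''+r'^2}{1+\eta}-\Bigl(r'-\frac{\eta'}{1+\eta}\Bigr)^2 .
\]
Drop the last square and add $(\ln B)''$.
\end{proof}

\begin{lemma}\label{concave}
\begin{enumerate}
\item[(i)] In the coordinates $(u,z)$, the set $\cA\cap\{x_*\le x<1\}$ is convex and the Hessian of $h_f$ is negative definite on it.
\item[(ii)] If $\hat u\ge x_*^2$, then $\partial_xh_f>0$ on $\cA\cap\{0<x<x_*\}$.
\item[(iii)] If $\hat u<x_*^2$, then $\partial_xh_f<0$ on $\cA\cap\{x_*\le x<1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set is convex because $d\bar z/du=(2+x)/(1+x)^2$ decreases. Apply Lemma~\ref{second} to $A=\sa_0$ and $A=\sa_3$, with $B=1+ku$ and $N=(1+x)(1+jx)$. In both cases $\eta\ge-\bar s$. Put
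\[
K=\partial_u\ln B=\frac{k}{1+ku},\qquad
\alpha=\partial_u\ln N=\frac1{2x(1+x)}+\frac j{2x(1+jx)} .
\]
For $x\ge x_*$ we have $\alpha-K=\partial_u\ln R\le0$. Differentiating the two terms of $\alpha$ and using $j\ge1$, we get
\begin{equation}\label{eq:alpha}
0\le-u\,\partial_u\alpha\le\frac{1+2jx}{2(1+jx)}\,\alpha .
\end{equation}
By \eqref{eq:bar} and $1+2jx\le k$, this gives $\bar s\,|\partial_u\alpha|\le\alpha K$. Hence
\[
(1+\eta)(\ln A)''\le\bigl(-K^2+\alpha K+(\alpha-K)^2\bigr)u'^2=\alpha(\alpha-K)u'^2\le0 .
\]
The remaining part of $h_f$ is $(1-m)\ln(1-u)+H(z)$, whose Hessian is negative definite.

(ii), (iii) By \eqref{eq:bar},
\[
-\lambda\le\frac{m\bar s}{1-\bar s}\le\frac{2mx^2(1+jx)}{1-x^2}.
\]
Since $1/x_*\le k$, formula \eqref{eq:p} gives $|p|\le k(1+x)|x-x_*|$. As $qm=1+k\hat u$, we obtain
\[
\max(0,-\lambda)\,|c|\le\tfrac12(1+k\hat u)\,x\,|x-x_*| .
\]
In case (ii), $c>0$ and the last factor of \eqref{eq:dx} is at least $\hat u-x^2-\frac12(1+k\hat u)x(x_*-x)$. Because $kx_*^2<1$, this expression increases with $\hat u$, and at $\hat u=x_*^2$ it is at least $x_*(x_*-x)>0$. In case (iii), $c\le0$ and that factor is less than $x_*^2-x^2+x(x-x_*)\le0$.
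\end{proof}

The condition in (4) is equivalent to $\hat u\ge x_*^2$. Under it, Lemmas \ref{boundary}(i) and \ref{concave}(ii) put every local maximum in $x\ge x_*$, where $h_f$ is strictly concave. A global maximum always exists by compactness, so (4) is proved.

\medskip
\noindent\textsc{Second step: one equation in one variable for $x<x_*$.} Here $h_f$ can have saddles. We may assume $f_3+f_4>0$, since otherwise $\partial_zh_f>0$ and there is no critical point. In this step, terms with $f_i=0$ are omitted from all sums. The set
\[
J=\{x\in(0,x_*):\ R(x)G'(0)+H'(0)>0\}
\]
is an interval, because $R$ increases on $(0,x_*)$. For $x\in J$, the strictly concave function $z\mapsto G(Rz)+H(z)$ has exactly one critical point $\zeta(x)$ in its natural domain. It is positive and analytic in $x$, and it may exceed $\bar z(x)$. From now on we take $z=\zeta(x)$, and we define
\[
E(x)=x^2-\lambda(x)c(x),\qquad \phi(x)=h_f(x,\zeta(x)).
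\]
By \eqref{eq:dx}, $\phi'$ is a positive multiple of $\hat u-E$. So the critical points of $h_f$ with $z>0$ and $0<x<x_*$ correspond to the solutions of $E(x)=\hat u$ in $J$. At such a point the determinant of the Hessian is $\phi''\,\partial_z^2h_f$, which has the sign of $E'$.

A dot will denote the derivative with respect to $\ln R$. Let $\theta=\dot\zeta/\zeta$ and
\[
y_0=\frac{ks}{1+ks},\quad y_3=\frac{-s}{1-s},\quad y_{12}=\frac{jz}{1+jz},\quad y_4=\frac{-z}{1-z},
\]
\[
S_G=f_0y_0^2+f_3y_3^2,\qquad S_H=f_{12}y_{12}^2+f_4y_4^2,\qquad S=S_G+S_H>0.
\]
Put $\delta_0=\delta_3=1+\theta$ and $\delta_{12}=\delta_4=\theta$, so that $\dot y_i=y_i(1-y_i)\delta_i$. The equation $\partial_zh_f=0$ reads
\[
\lambda=f_0y_0+f_3y_3=-f_{12}y_{12}-f_4y_4 .
\]
Differentiating it, we find $\dot\lambda=(1+\theta)(\lambda-S_G)=\theta(\lambda+S_H)$, that is,
\begin{equation}\label{eq:l1}
\lambda=S_G+\theta S,\qquad \dot\lambda=\theta(1+\theta)S .
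\end{equation}
Writing out $\lambda-S_G$ and $-\lambda-S_H$ gives
\begin{equation}\label{eq:th}
\theta S=\frac{f_0y_0^2}{ks}-\frac{f_3y_3^2}{s},\qquad
-(1+\theta)S=\frac{f_{12}y_{12}^2}{jz}-\frac{f_4y_4^2}{z}.
\end{equation}
One more differentiation, done in the Appendix, gives
\begin{equation}\label{eq:l2}
\ddot\lambda-3\dot\lambda+2\lambda=2T-6\theta(1+\theta)S_G,\qquad T=\sum_if_i(\delta_iy_i)^3 .
\end{equation}
We also need some facts that do not involve the data. Let $C=Rc$, $\beta=xR'/R$ and $\gamma=-xc'/c$. The Appendix shows that, on $(0,x_*)$,
\begin{gather}
R''<0,\qquad 0<\beta<1,\qquad R\le4j/3,\label{A1}\\
C'<0,\qquad CC''\le2C'^2,\label{A2}\\
\gamma\ge1+\beta,\qquad -c'<\frac1{2jx^3},\qquad x^2c''\ge2c.\label{A3}
\end{gather}

Call $x\in J$ \emph{good} if $\lambda(x)\ge0$ or $\zeta(x)\le\bar z(x)$. The next lemma is the main point of the proof.

\begin{lemma}\label{key}
If $x$ is good and $E'(x)=0$, then $E''(x)>0$.
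\end{lemma}

\begin{proof}
\emph{Case 1: $\lambda\ge0$.} Let $\Lambda=\lambda/R$, so that $E=x^2-\Lambda C$. From $E'=0$ we get
\begin{equation}\label{eq:L}
\Lambda'C=2x-\Lambda C'>0 .
\end{equation}
As a function of $R$, $\Lambda$ satisfies
\[
R^2\Lambda_R=\dot\lambda-\lambda=\theta^2S-S_G,\qquad R^3\Lambda_{RR}=\ddot\lambda-3\dot\lambda+2\lambda .
\]
Thus $\theta^2S>S_G$. If $\theta\le0$, then $\lambda\ge0$ would give $|\theta|\le S_G/S\le1$ and $\theta^2S\le S_G$. So $\theta>0$, and \eqref{eq:th} yields
\[
ks\le\frac{S_G}{\theta S}\le\min(\theta,1/\theta).
\]
It follows that $(1+\theta)y_0\le\min(\theta,1)\le2\theta/(1+\theta)$ and that $y_{12}\le jz\le ks\le S_G/(\theta S)$. The terms of $T$ with indices $3$ and $4$ are not positive, so
\[
T\le(1+\theta)^2S_G\,\frac{2\theta}{1+\theta}+\theta^3S_H\,\frac{S_G}{\theta S}\le3\theta(1+\theta)S_G .
\]
By \eqref{eq:l2}, $\Lambda_{RR}\le0$, and hence $\Lambda''=\Lambda_{RR}R'^2+\Lambda_RR''<0$. Now \eqref{eq:L} and \eqref{A2} give
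\[
E''=2-\Lambda''C-2\Lambda'C'-\Lambda C''\ge2+\Lambda\,(2C'^2/C-C'')\ge2 .
\]

In the other two cases $\mu:=-\lambda$ is positive. Then $\theta<0$ by \eqref{eq:l1}. Since $x$ is good, we have $z\le2x^2$ and $z\le s\le x<1/3$.

\smallskip
\emph{Case 2: $\lambda<0$ and $\theta\ge-1$.} For $i=12$ and $i=4$ one checks that
\[
y_i-(1+jz)(1-z)\,y_i(1-y_i)=jz^2(1-y_i).
\]
Multiplying by $f_i$ and adding, we get
\[
\mu+(1+jz)(1-z)(1+\theta)S=jz^2(1-m-\mu).
\]
So $\mu\le jz^2\le4jx^4$. Moreover $\dot\lambda\le0$ by \eqref{eq:l1}. By \eqref{A3}, $E'\ge2x+\mu c'>0$, and this case does not occur.

\smallskip
\emph{Case 3: $\lambda<0$ and $\tau:=-1-\theta>0$.} Now
\[
\dot\lambda=\tau(1+\tau)S>0,\qquad \mu=\tau S_G+(1+\tau)S_H .
\]
The second formula in \eqref{eq:th} gives $\tau jz\le1$ and $f_4y_4^2\le S_H/2$. With \eqref{A1} we obtain
\[
\tau|y_3|\le\frac{R}{j(1-s)}\le2,\qquad (1+\tau)|y_4|\le\frac{1+z}{1-z}\le2 .
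\]
This time the terms of $T$ with indices $0$ and $12$ are not positive, so
\[
T\le2\tau^2S_G+(1+\tau)^2S_H\le3\tau(1+\tau)S_G+\dot\lambda+\mu .
\]
By \eqref{eq:l2}, $\ddot\lambda\le5\dot\lambda+4\mu$. The equation $E'=0$ says that $2x^2=c(\beta\dot\lambda+\gamma\mu)$. Substituting this in $E''=2-(\lambda c)''$, we find
\[
\frac{x^2E''}{c}=\bigl(\beta+2\beta\gamma-x^2(\ln R)''\bigr)\dot\lambda+\Bigl(\gamma+\frac{x^2c''}{c}\Bigr)\mu-\beta^2\ddot\lambda .
\]
By \eqref{A1} and \eqref{A3}, the right side is at least
\[
\beta(3+2\beta)\dot\lambda+(3+\beta)\mu-\beta^2(5\dot\lambda+4\mu)
=(1-\beta)\bigl(3\beta\dot\lambda+(3+4\beta)\mu\bigr)>0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{persist}
If $x_-\in J$ and $\lambda(x_-)<0$, then $\lambda<0$ and $\zeta$ decreases on $J\cap[x_-,x_*)$. If $x_-$ is also good, all the points of this interval are good.
\end{lemma}

\begin{proof}
As long as $\lambda<0$ we have $\theta<0$, so $\zeta$ decreases. Then $-\lambda/\zeta=H'(\zeta)$ increases and cannot reach $0$. The last assertion holds because $\bar z$ increases.
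\end{proof}

\begin{proposition}\label{critical}
For any $f$, the gradient of $h_f$ vanishes at no more than two points of $\{0<x_3\le x_2<1\}$. If there are two, the one with smaller $x$ is a nondegenerate saddle and the other is a nondegenerate maximum. Every resolved local maximum is nondegenerate.
\end{proposition}

\begin{proof}
If $\hat u\ge x_*^2$, Lemma~\ref{concave} leaves at most one critical point, with negative definite Hessian. Let $\hat u<x_*^2$. By Lemma~\ref{concave}(iii), the critical points in question come from good solutions of $E=\hat u$.

Let $x_-<x_+$ come from two of them. We claim that all the points of $[x_-,x_+]$ are good. If $\lambda(x_-)<0$, this is Lemma~\ref{persist}. If $\lambda(x_-)\ge0$, then $\hat u\le x_-^2<x_+^2$, so $\lambda(x_+)>0$. By the same lemma, $\lambda$ is then nowhere negative on $[x_-,x_+]$.

By Lemma~\ref{key}, $E'$ has at most one zero on $[x_-,x_+]$, where it passes from negative to positive. Rolle's theorem shows that there is no third solution in between, and that $E'(x_-)<0<E'(x_+)$. This proves the first two assertions.

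At a resolved local maximum, $\phi$ has a local maximum, so $E'\ge0$. If $E'=0$, then $E''>0$, and $\phi'<0$ on both sides of the point. This is impossible, so $E'>0$.
\end{proof}

Part (1) follows from the proposition and the analytic implicit function theorem.

\medskip
\noindent\textsc{Third step: the count on the whole triangle.} The restriction of $h_f$ to the stars depends on $f_3$ and $f_{12}$ only through their sum. Redistribute this sum so as to get parameters $f'$ with $2f'_3=f'_{12}$. By \eqref{eq:X}, $Xh_{f'}=0$ at every star. Each critical point of the restriction is therefore a critical point of $h_{f'}$, and there are at most two by Proposition~\ref{critical}. Two local maxima of the restriction would require three critical points, so at most one star is a local maximum of $h_f$. With (1) and Lemma~\ref{boundary}(i), there is at most one local maximum of each kind.

If $2f_3>f_{12}$, no star is a local maximum. So (2) follows from this claim.

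\medskip
\noindent\textbf{Claim.} \emph{If $2f_3\le f_{12}$, a resolved local maximum and a saturated one cannot coexist.}

\medskip
By (4) we may assume $\hat u<x_*^2$. Let $x_-\in J$ give a resolved local maximum. Then $E'(x_-)>0$, and $\lambda(x_-)<0$ by Lemma~\ref{boundary}(iii). Thus $\hat u=E(x_-)>x_-^2$, that is, $x_-<\xi<x_*$. If $(\xi,0)$ is also a local maximum, then $\Delta\le0$, so the right end $x_+$ of $J$ satisfies $x_+\le\xi$.

By Lemmas \ref{key} and \ref{persist}, $E$ is strictly increasing on $[x_-,x_+)$. As $x\to x_+$, $\zeta$ decreases to a zero of $\partial_zh_f(x_+,\cdot)$, and the only such zero is $z=0$. Hence $\lambda\to0$ and $E\to x_+^2\le\hat u=E(x_-)$. This contradiction proves the claim.

\medskip
Now let $f\in\cR$. By Lemma~\ref{boundary} every local maximum is resolved. By (1) there is exactly one, and it is analytic in $f$. A second resolved critical point would be a saddle, at a smaller value $x_-$ of $x$, where $\phi$ has a strict local minimum. The maximum of $h_f$ on $\cA\cap\{x\le x_-\}$ would then be attained with $x<x_-$, and it would be a second local maximum. So there is no such point.

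If $f\notin\cR$, an arbitrarily small change of $f$ leads to one of the following situations.
\begin{itemize}
\item If $2f_3\le f_{12}$, increase $f_{12}$ and renormalize, to get $2f_3<f_{12}$.
\item If $2f_3>f_{12}$ and $\hat u\le0$, increase $f_4$ and renormalize, to get $2f_3>f_{12}$ and $\hat u<0$.
\item Otherwise $\hat u>0$ and $\Delta\le0$. If $\Delta=0$, then $f_0+f_{12}>0$, and moving mass from $f_0$ to $f_3$ or from $f_{12}$ to $f_4$ makes $\Delta<0$.
\end{itemize}
In each situation Lemma~\ref{boundary} gives a local maximum that is not resolved. This proves (3).

\medskip
\noindent\textsc{Fourth step: the examples.} Let $q=4$. For $f^*=(\frac14,0,0,\frac34)$ and $x_2=x_3=\frac16$ we have
\[
\exp(4h_{f^*})=\frac{23}{18}\Bigl(\frac{25}{27}\Bigr)^3=\frac{359375}{354294}>1 .
\]
As $h_f=0$ at the origin, the origin is not a global maximum for $f$ near $f^*$. If moreover $\hat u<0$ and $9\hat u<4(2f_3-f_{12})$, it is a local maximum, and the only saturated one. These inequalities hold on open sets arbitrarily near $f^*$, with either sign of $2f_3-f_{12}$. For the positive sign the global maximum is resolved, by Lemma~\ref{boundary}(ii). For the negative sign it is a star, by the Claim.

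For the third pair take $f^t=\frac1{15}(0,\,8+t,\,4-t,\,3)$, with $0\le t\le4$. On the stars,
\[
15h_{f^t}=12\ln(1+x^2-2x^3)+3\ln(1-3x^2+2x^3).
\]
The derivative has the sign of $(1-10x)(1+3x)$. So the best star is the point $P$ with $x=1/10$, where
\[
15h_{f^t}(P)=12\ln\tfrac{126}{125}+3\ln\tfrac{243}{250}=0.01041\ldots
\]
No saturated point is a global maximum. Indeed, $\hat u=(1-4t)/45$. For $t\ge1/4$ the best saturated point has value $0$. For $t<1/4$ we have $R(\xi)<R(3/20)=529/427<5/4$, so $15\Delta=5+t-(4-t)R(\xi)>0$.

At $t=0$,
\[
15h_{f^0}(\xi,0)=4\ln\tfrac{16}{15}+11\ln\tfrac{44}{45}=0.01095\ldots>15h_{f^0}(P).
\]
Hence the global maximum is resolved for $f^0$, and for all nearby $f$. Those nearby $f$ with $2f_3<f_{12}$ also have a star as a local maximum, by Lemma~\ref{boundary}(ii).

At $t=4$ we have $m=0$ and $\partial_xh_f<0$, so the global maximum is $P$. Let $t_0>0$ be the supremum of the $t$ for which $P$ is not a global maximum. Then $P$ is a global maximum for $t_0$. So is any limit point $Q$ of the resolved global maxima for such values $t\to t_0$; these stay away from $x=1$, because $1-m\ge11/15$. The point $Q$ is not saturated. It is not a star either, since $Xh_{f^{t_0}}$ vanishes at $Q$ and is negative at every star. Thus $Q$ is resolved. This proves (5) and the theorem. \hfill$\square$

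\medskip
The comparison of the three topologies is the same as for two states \cite{Y}. Together with the theorem it gives the following.

\begin{corollary}\label{cor}
Suppose that $f_3>\max(f_1,f_2)$, that is, sequences $1$ and $2$ are strictly the closest pair. Among the clock trees of all three topologies, at most one ML tree has finite edges, and it is a resolved tree $((1,2),3)$. If $f\in\cR$, this tree exists and is the only ML tree.

On the other hand, for $q=4$ an alignment of $15$ sites with $(f_0,f_1,f_2,f_3,f_4)=\frac1{15}(0,4,4,4,3)$ has exactly three ML trees, all resolved.
\end{corollary}

\begin{proof}
At the same point of $\cA$, the log-likelihood of $((1,2),3)$ exceeds that of another topology by $(f_3-f_i)\ln(\sa_3/\sa_{12})$, with $i=1$ or $2$. This is positive except on the side $u=v$, where the three trees coincide. So the ML trees are the global maxima of $h_f$. Since $2f_3>f_{12}$, none of them is a star, and parts (1) and (3) of the theorem apply. In the example, each topology has the parameters $f^0$ of the fourth step.
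\end{proof}

\subsection{Unequal base frequencies, and forks with four leaves}\label{sec:ext}

The first step of the proof adapts to two larger models. Here we obtain sufficient conditions only, and we do not claim that the constant $2/3$ is optimal. First let $\pi$ be any fixed positive distribution. With four states this is the F81 model \cite{F}.

\begin{proposition}\label{F81}
If $\pi_\chi<1/2$ for every state $\chi$ and $2/3\le m<1$, the log-likelihood $h$ of the triplet has exactly one local maximum on $\cA$. If this maximum is resolved, it is nondegenerate and depends analytically on the pattern frequencies and on $\pi$.
\end{proposition}

\begin{proof}
The rules \eqref{eq:rules} hold with $q=1/\pi_\chi>2$. Up to a constant factor, each pattern therefore has one of the probabilities \eqref{eq:a}, where $j>0$ and $k=2j+1$ now depend on its repeated state.

Let $0<x<1/2$ and keep $z$ fixed. For $A=\sa_{12},\sa_4$ we have $(1-u)\partial_u\ln A=-1$. For $A=\sa_0,\sa_3$, in the notation of Lemma~\ref{concave},
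\begin{equation}\label{eq:first}
\partial_u\ln A=\frac{K+\eta\alpha}{1+\eta}.
\end{equation}
This is monotone in $\eta\in[-\bar s,\infty)$. So $(1-u)\partial_u\ln A$ lies between
\[
(1-u)\frac{K-\bar s\alpha}{1-\bar s}=\frac{k+jx(1-2x)}{1+x+2jx^2}
\qquad\text{and}\qquad (1-u)\alpha\ge\frac{1-x}{2x}.
\]
Both exceed $1/2$. Hence $(1-u)\partial_uh>m/2-(1-m)\ge0$, and every local maximum has $x\ge1/2$.

On $x\ge1/2$ use the coordinates $(u,v)$, in which the domain is convex. Apply Lemma~\ref{second} to $\sa_0$ and $\sa_3$, with $v$ in place of $z$ and $N=2(1+jx)$. The new $\alpha=j/(2x(1+jx))$ satisfies \eqref{eq:alpha} and $\alpha\le K$. So $\ln\sa_0$ and $\ln\sa_3$ are concave, as in Lemma~\ref{concave}. The other terms have the form $\ln(1-\sqrt u)+\ln(1+\sqrt u+bv)$ with $b\ne0$, and at least one of them is present. The first summand is concave for $u\ge1/4$, and the second has negative definite Hessian. So $h$ has negative definite Hessian, and the assertions follow.
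\end{proof}

Chor, Hendy and Snir \cite{CHS} also proposed the study of four leaves under JC69 and MC. We treat the fork $((1,2),(3,4))$, whose \emph{cherries} are the pairs $\{1,2\}$ and $\{3,4\}$.

\begin{proposition}\label{fork}
Under JC69 and MC, suppose that in each cherry the two sequences agree on a fraction of the sites lying in $[2/3,1)$. Then the log-likelihood $h$ of the fork has at most one critical point with positive and finite edges. If this point exists, it is nondegenerate, it is the only global maximum, and it depends analytically on the data.
\end{proposition}

\begin{proof}
Let $x,\tilde x$ be the variables of the pendant edges of the two cherries, and $x_5$ that of the path joining the cherries. Put
\[
u=x^2,\qquad \tilde u=\tilde x^2,\qquad z=x_5\,\frac{2x}{1+x}\,\frac{2\tilde x}{1+\tilde x}.
\]
We work on the set $0\le x_5\le1$, which contains all the clock forks. It is convex in $(u,\tilde u,z)$, because $u/(1+\sqrt u)^2$ is concave, and so is the geometric mean of two nonnegative concave functions.

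By \eqref{eq:rules}, the factor $(1+xe_\chi)(1+xe_{\chi'})$ of a cherry equals $1+3u+2x(1+x)e_\chi$ if $\chi=\chi'$. Otherwise it equals $1-u+x(1-x)(e_\chi+e_{\chi'})$. So, up to a constant, the probability of a pattern is $A=B+bNz$, times a factor $1-u$ or $1-\tilde u$ for each cherry that disagrees. Here $B$ and $N$ are the products of $1+3x^2$ and of $(1+x)^2$ over the cherries that agree, each with its own variable, and
\[
b=\tfrac14\,\mathbb E_\pi(e_{\chi_1}+e_{\chi_2})(e_{\chi_3}+e_{\chi_4})\ge-1 .
\]
Let $\sigma(x)=2x(1+x)/(1+3x^2)\le1$. If the cherry with variable $x$ agrees, then $\eta=bNz/B\ge-\sigma(x)$. For this cherry $K=3/(1+3u)$ and $\alpha=1/(x(1+x))$.

By \eqref{eq:first}, $(1-u)\partial_u\ln A$ then lies between $(1+x)/(1-x)$ and $(1-x)/x$. For $x<2/3$ both exceed $1/2$, so $\partial_uh>0$ as in the previous proof. The same holds for $\tilde x$. Thus all critical points with positive finite edges, and all global maxima on our set, have $x,\tilde x\ge2/3$.

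Now use Lemma~\ref{second}, bounding the square of a sum of two terms by twice the sum of their squares. We find that $(1+\eta)(\ln A)''$ is at most the sum, over the cherries that agree, of
\[
\bigl(-K^2+\sigma|\partial_u\alpha|+2(\alpha-K)^2\bigr)u'^2
=-\frac{3x^4+9x^3-14x^2+9x-3}{x^2(1+x)^2(1+3x^2)^2}\,u'^2 .
\]
The numerator increases for $x>0$ and equals $1/27$ at $x=2/3$. So every term of $h$ is concave on $x,\tilde x\ge2/3$. At some site both cherries agree, and there $b\in\{3,-1\}$. Its term has negative second derivative when $(u',\tilde u')\ne(0,0)$, by the bound above, and also in the direction of $z$. Hence the Hessian of $h$ is negative definite on this convex set, and the assertions follow.
\end{proof}

\begin{remark}
The three inequalities of Definition~\ref{region} have a biological meaning. Sequences $1$ and $2$ are more alike than by chance. They are closer to each other than, on average, to sequence $3$. Finally, a very distant relationship with sequence $3$ explains the data better than no relationship.

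The expected frequencies of a resolved tree are $q^{-2}(\sa_0,\,2k\sa_{12},\,k\sa_3,\,2jk\sa_4)$. They lie in $\cR$, since $\hat u=u>0$ and $\sa_0>\sa_3>\sa_{12}>\sa_4$. So, for data generated by any resolved triplet, almost surely $h_f$ has a single local maximum once the alignment is long enough. By contrast, \eqref{eq:AA} fails for every tree close to a star, where $f_{12}$ is nearly $2f_3$, and for every tree with $m<1/2$. The Kimura models and the comb with four leaves, also proposed in \cite{CHS}, are not treated here.
\end{remark}

\section*{Appendix}

We give the computations left out of the second step.

\medskip
\noindent\emph{Proof of \eqref{eq:l2}.} By \eqref{eq:l1},
\[
\sum_if_iy_i(1-y_i)\delta_i=0,\qquad \sum_if_iy_i(1-y_i)\delta_i^2=\dot\lambda .
\]
Differentiate the second identity. The terms in $\dot\theta$ cancel by the first one, and so
\begin{align*}
\ddot\lambda&=\sum_if_i(y_i-3y_i^2+2y_i^3)\delta_i^3\\
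&=(1+3\theta+3\theta^2)\lambda-3(1+\theta)^3S_G-3\theta^3S_H+2T .
\end{align*}
Substitute $\lambda=(1+\theta)S_G+\theta S_H$ and $\dot\lambda=\theta(1+\theta)(S_G+S_H)$ in $\ddot\lambda-3\dot\lambda+2\lambda$. The coefficient of $S_H$ is $0$, and that of $S_G$ is $-6\theta(1+\theta)$.

\medskip
\noindent\emph{Proof of \eqref{A1}.} By \eqref{eq:p}, $R'>0$ and $R''<0$ on $(0,x_*)$. Hence $0<xR'\le R-1<R$. Also $R/j\le(1+x)^2/(1+3x^2)\le4/3$.

\medskip
\noindent\emph{Proof of \eqref{A2}.} The function
\[
\frac1C=\frac{4k}{q}\,\frac{x(1+kx^2)}{(1-x^2)(1-2x-kx^2)}
\]
is given on $(0,x_*)$ by a power series with nonnegative coefficients. So $(1/C)'>0$ and $(1/C)''\ge0$, which are the two inequalities.

\medskip
\noindent\emph{Proof of \eqref{A3}.} Logarithmic differentiation gives
\[
\beta\le\frac{x}{1+x}+\frac{jx}{1+jx},\qquad
\gamma=1+\frac x{1-x}+\frac{jx}{1+jx}-\frac{xp'}{p}\ge1+\beta .
\]
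Let $g=4kc/q=(1-x)p/(x(1+jx))$. In partial fractions,
\[
g=\frac kj\,x+\text{const}+\frac1x-\frac{D}{1+jx},\qquad D=\frac{(j+1)(j^2-1)}{j^2}.
\]
Since $k/j+jD=j^2+j+1$, we have
\[
-g'\le\frac1{x^2}-\frac{j^2}{(1+jx)^2}\le\frac2{x^2(1+jx)}<\frac{2}{(1+j)x^3}=\frac4{qx^3}.
\]
Thus $-c'<1/(kx^3)<1/(2jx^3)$. Finally, $j^2D\le j^3+j^2$ and $(1+jx)^3-(j^3+j^2)x^3\ge(1+jx)^2$. Therefore
\[
g''=\frac2{x^3}-\frac{2j^2D}{(1+jx)^3}\ge\frac2{x^3(1+jx)}\ge\frac{2g}{x^2}.
\]

\end{document}
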